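# Finite-time retrieval dynamics of multi-state networks trained with smooth costs, at any fixed fraction of connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the retrieval dynamics of attractor networks whose synapses minimize a training cost. The solution holds at extensive load and for every fixed number of parallel steps, when each neuron receives input from a random fraction $0<c\le1$ of the others. The patterns are binary and unbiased, and the response is odd and bounded, as for $Q$-state neurons. The cost is smooth with bounded derivatives, and is either convex or weakly enough non-convex that weight decay makes the training problem strongly convex. We prove that the exact minimizer produces the dynamics of an explicit single-neuron process, which depends on the cost only through the distribution of the stabilities and the norm of the couplings. Its first step, and all its steps as $c\to0$, follow the one-step map used for optimally adapted networks. For $c>0$ a retarded self-interaction appears at the second step. Hard margins and strongly non-convex costs are not covered.

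## 1. Introduction

An attractor network of the kind introduced by Hopfield [1] is judged by what its dynamics does to a corrupted pattern. Gardner [2] showed that synapses found by optimization store far more than Hebbian ones, and training with noisy patterns was then proposed as a way to enlarge the basins of attraction [3]. Wong and Sherrington [4] matched the training noise to the noise met in retrieval. Erichsen and Theumann [5] extended this principle of adaptation to $Q$-state neurons.

These theories of adaptation compute one step of the dynamics and iterate it. This is justified in an extremely diluted network, where loops can be neglected [6]. When a neuron is connected to a finite fraction of the network, only the first step follows from the stabilities of the patterns by this argument [7]. The later steps are difficult because each row of the synaptic matrix solves its own nonlinear optimization problem, and all these problems share the same data.

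Basins of attraction of such networks have therefore been measured by simulation [8]. Krauth, Nadal and Mézard [9] proposed that the stabilities and the degree of symmetry of the couplings account for most of the dynamics, and studied a one-pattern model with these parameters. The symmetry of optimal couplings was examined in [10]. Multi-step theories exist for explicitly given matrices, such as the Hebbian [11,12] and pseudo-inverse [13] ones. Recent work also treats the local stability of learned fixed points [14], and saddle-point equations for recurrent networks trained on input sequences [15].

The purpose of this paper is to obtain, with proof, the dynamics of the trained network itself. We treat every load and every fixed fraction of connections, including full connectivity. The costs include the logistic cost and the noise-averaged hinge cost at every positive training noise. They also include the Hamming cost of [5] when the weight decay is strong enough.

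The proof runs all the retrieval problems at once, so that training and retrieval both consist of matrix products and entrywise operations. We compute these with graph matrices [16,17] and creation operators [18]. The separation of a nonlinearity into a linear part and a noise follows an idea from nonlinear random matrix theory [19] and message passing [20]. This identifies the synaptic matrix in mean square, which is not sufficient: a few large singular values could amplify small errors. We exclude such amplification by combining leave-one-out estimates [21] with an entropy interpolation in the spirit of [22].

The paper is organized as follows. Section 2 defines the network, states the theorem and proves it. Section 3 discusses the extremely diluted limit and the effects of finite connectivity. Section 4 contains concluding remarks.

## 2. Training with noise and retrieval

### 2.1. The network and the effective neuron

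Consider $N$ neurons and $p$ patterns with independent unbiased entries $\xi_i^\mu=\pm1$. The connections $c_{ij}\in\{0,1\}$, $i\ne j$, are independent with mean $c\in(0,1]$, and $c_{ii}=0$. Put $C=cN$ and let $p/C\to\alpha\in(0,\infty)$.

Row $w_i$ of the synaptic matrix $W$ minimizes

$$\mathcal L_i(w)=\tfrac12|w|^2+\frac1C\sum_\mu\ell(\xi_i^\mu\,w\cdot\xi^\mu)\tag{1}$$

over vectors supported on $\{j:c_{ij}=1\}$. The weight decay plays the role of the multiplier of the usual spherical constraint. The dynamics is

$$h_i(t)=\sum_jW_{ij}S_j(t),\qquad S_i(t+1)=g\big(h_i(t)+T\zeta_i(t)\big)\quad(t\ge0),\tag{2}$$

with $T\ge0$ and independent standard Gaussian $\zeta_i(t)$. The cue is $S_i(0)=\xi_i^1r_i$. We also put $S_i(-1)=\xi_i^1$, so that $\xi_i^1h_i(-1)$ is the stability of the first pattern. We assume:

- **(A1)** $\ell\in C^3$ has bounded first three derivatives, $\ell'(0)\ne0$, and $\inf\ell''>-(1+\sqrt\alpha)^{-2}$.
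- **(A2)** $g$ is Borel, odd, bounded, continuous almost everywhere, and not almost everywhere zero.
- **(A3)** The $r_i$ are independent copies of a bounded non-constant variable $r$, independent of everything else.

The $Q$-state response of [5] satisfies (A2) for every $Q$ and every threshold.

Let $\lambda(z)$ solve $\lambda+\chi\ell'(\lambda)=z$, and let $\langle\cdot\rangle$ average over $z\sim N(0,q)$. Fix a solution, with $q>0$ and $0<\chi<1+\sqrt\alpha$, of the replica-symmetric equations

$$q=\alpha\langle(\lambda-z)^2\rangle,\qquad\chi=1-\alpha e,\qquad e=\langle1-\lambda'\rangle.\tag{3}$$

Such a solution exists, and it satisfies the de Almeida–Thouless condition

$$\alpha\langle(1-\lambda')^2\rangle<1.\tag{4}$$

To see this, put $\theta=\max(0,-\inf\ell'')$ and $\varepsilon=\chi\theta/(1-\chi\theta)$. For $0\le\chi\le1+\sqrt\alpha$ we have $-\varepsilon\le1-\lambda'<1$ and $\varepsilon<\alpha^{-1/2}$. Hence $\chi-1+\alpha e$ has opposite signs at the ends of this interval. Also, $q-\alpha\langle(\lambda-z)^2\rangle$ is non-positive at $q=0$ and positive for large $q$. The Poincaré–Miranda theorem gives a solution, and $q>0$ because $\ell'(0)\ne0$. Averaging $\lambda'(1-\lambda'+\varepsilon)\ge0$ bounds the left side of (4) by $1-\chi+\varepsilon(\alpha-1+\chi)$. This is less than one because $\theta(\alpha-1+2\chi)<1$.

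Define $\bar\alpha=\alpha c$, $\bar\chi=1-\bar\alpha e>0$, and

$$\beta=\frac{e}{\bar\chi(1-e)},\quad\gamma=\frac{\langle\lambda\rangle}{\bar\chi^2(1-e)},\quad d=\frac{\bar\alpha\langle\lambda\rangle}{\bar\chi},\quad\sigma^2=\frac{\langle\lambda^2\rangle-\langle\lambda\rangle^2-(1-e)^2q}{\bar\chi^2(1-e)^2}.$$

Gaussian integration by parts, (3) and (4) give

$$\gamma^2\bar\chi^2+\sigma^2=\frac{q(1/\alpha-e^2)}{\bar\chi^2(1-e)^2}>0.\tag{5}$$

Let $P(x),V(x)$ be the power series with $P(0)=\bar\chi$ and $V(0)=1-e$ that solve

$$P^{-1}=1+\bar\alpha\beta V,\qquad V^{-1}=1+\beta P-\gamma xP^2.\tag{6}$$

They are unique, since the Jacobian at $x=0$ is a non-zero multiple of $1-\bar\alpha e^2>0$.

The effective neuron has $S_{-1}=\xi=\pm1$ and $S_0=\xi r$. It is driven by a centered Gaussian sequence $(\eta_t)_{t\ge-1}$, independent of $(\xi,r,\zeta)$. With $z=\eta_{-1}$,

$$h_t=\eta_t+\frac{(\mathsf Pm)_t}{\bar\chi}\,[\xi\lambda(\xi z)-z]+\sum_{s<t}\mathsf\Gamma_{ts}S_s,\qquad S_{t+1}=g(h_t+T\zeta_t)\quad(t\ge0).\tag{7}$$

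Here $m_t=\mathbb E\,\xi S_t$ and $\mathsf C_{ts}=\mathbb E\,S_tS_s$. The strictly lower triangular matrix $\mathsf G$ contains the coefficients of the linear regression of $S_t$ on $(\eta_s)_{s<t}$. We put $\mathsf P=P(\mathsf G)$, $\mathsf V=V(\mathsf G)$ and $\mathsf\Gamma=\bar\alpha\gamma\mathsf{VP}-d$. The matrix $\mathsf\Gamma$ is strictly lower triangular. Finally,

$$\begin{aligned}
\mathbb E\,\eta\eta^\top&=\gamma^2\mathsf{P\Sigma P}^\top+\sigma^2\mathsf\Sigma+(1-c)q\,\bar\chi^{-2}\,\mathsf U,\qquad\mathsf\Sigma=\bar\alpha\,\mathsf{VUV}^\top,\\
\mathsf U&=\mathsf P\big[\mathsf C-\beta\gamma(\mathsf{GP\Sigma}+\mathsf{\Sigma P}^\top\mathsf G^\top)+\beta^2\mathsf\Sigma\big]\mathsf P^\top .
\end{aligned}\tag{8}$$

These equations are causal. They express $(1-\bar\alpha e^2)\mathsf U_{ts}$ through $\mathsf C$, $\mathsf G$ and earlier entries of $\mathsf U$.

**Theorem.** *Under (A1)–(A3), Eqs. (6)–(8) define a unique process. For every fixed $t$ and every bounded continuous $\varphi$,*

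$$\frac1N\sum_i\varphi\big((S_i(s),h_i(s))_{-1\le s\le t}\big)\longrightarrow\mathbb E\,\varphi\big((S_s,h_s)_{-1\le s\le t}\big)$$

*in probability as $N\to\infty$.*

Throughout the proof, $K$ denotes constants independent of $N$, and $|\cdot|$ is the Euclidean or Frobenius norm. Let $X=(\xi_i^\mu)$ be the $N\times p$ pattern matrix, and let $X_i$ be $X$ with the rows that are not inputs of $i$ set to zero. With $\psi(x,h)=-x\ell'(xh)$, stationarity of (1) reads

$$w_i=X_iA_i/C,\qquad A_{i\mu}=\psi\big(\xi_i^\mu,(WX)_{i\mu}\big).\tag{9}$$

For each $\epsilon>0$, an $n\times p$ sign matrix with $n\le N$ has operator norm at most $\sqrt n+\sqrt p+\epsilon\sqrt N$, except with probability $e^{-N/K}$ [23]. Thus there is an event $\mathcal G$, whose complement is exponentially unlikely, on which

$$\|X\|_{\rm op}\le K\sqrt N,\qquad\theta\|X_i\|_{\rm op}^2/C\le1-1/K\quad\text{for all }i.$$

On $\mathcal G$ all objectives are uniformly strongly convex, also after deleting patterns or inputs. We set $W$ and $A$ to zero outside $\mathcal G$. Exponentially unlikely events will be neglected in expectations of polynomially bounded quantities.

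### 2.2. Products of graph matrices

Attach an infinite sequence of independent fair signs to each pair $(i,\mu)$, and to each ordered pair $(i,j)$ with $i\ne j$. The pattern bit is the first sign at $(i,\mu)$. The remaining signs generate a cue and thermal noises for every pattern. The signs at $(i,j)$ generate $c_{ij}$.

A *graph* will be a finite simple graph with the following structure:

- Its vertices have colour $\mathrm n$ (neuron) or $\mathrm p$ (pattern), and no edge joins two pattern vertices.
- It has a left root and a right root, which may coincide. No other vertex is isolated.
- Each edge is labelled by a non-empty finite set of the signs attached to its endpoints, in either order if both are neurons.

For a graph $\Gamma$ with $n$ vertices, put

$$M_\Gamma(x,y)=N^{1-n/2}\sum\ \prod_{\rm edges}(\text{signs in the label}).$$

The sum runs over injective assignments of indices that respect colours and send the roots to $x,y$. We use the norm

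$$\|M\|^2=\frac{\mathbb E|M|^2}{N\times\text{number of columns}}.$$

Two terms in such sums are orthogonal unless they use the same signs. Hence $\|M_\Gamma\|=O(1)$, and non-isomorphic graphs give orthogonal matrices. We write $M\approx M'$ if the difference is a fixed finite combination of graph matrices with coefficients tending to zero.

We define *letters* and *words* recursively. An edge is a letter. A word consists of letters joined in series, and is a *chain* if it has at least two letters. Two or more chains or edges joined in parallel form a letter, provided at most one is an edge and at least one root is a neuron. The empty word $\mathbf 1$ is a single vertex, with matrix $\sqrt N I$.

Every vertex of a word lies on a simple path between its roots. No vertex separates the roots of a letter, so the decomposition of a word into letters is unique.

For a word, $\lim\|M_\Gamma\|^2=|\mathrm{Aut}\,\Gamma|\,\bar\alpha^{k}$, where $k$ counts pattern vertices other than the right root and automorphisms fix the roots. This quantity is multiplicative over letters. Let $\mathcal F_{xy}$ be the Hilbert space with these norms, spanned by the words with root colours $x,y$. Let $\mathcal C_{xy}$ and $\mathcal S_{xy}$ be the closed spans of its letters and chains. Finite combinations $F$ have matrices $M_F$ by linearity.

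Write $B^\top$ for the letter $B$ with its roots exchanged, and $\tau_B$ for the operator that prefixes $B$ to a word. Then $\tau_B^*\tau_{B'}=\langle B,B'\rangle$. Define

$$L_B=\tau_B+\tau_{B^\top}^*,\qquad\text{so that}\qquad L_B^*=L_{B^\top}.$$

These operators extend linearly to $B\in\mathcal C$, with $\|L_B\|\le\|B\|+\|B^\top\|$. We denote the edge carrying the pattern bit by $X$. Thus $\|X\|=1$ and $\|X^\top\|^2=\bar\alpha$.

**Lemma 1.** *(a) For a letter $B$ and a word $\Gamma$, $N^{-1/2}M_BM_\Gamma\approx M_{L_B\Gamma}$.*

*(b) Let $\Gamma$ be a parallel composition of chains, possibly of none, containing $k$ copies of a chain $H$ whose left root is a neuron. Then the entrywise product satisfies*

$$M_H\circ M_\Gamma\approx M_{H\parallel\Gamma}+k\|H\|^2M_{\Gamma-H}.$$

*Both multiplications preserve $\approx$.*

*Proof.* Expand the product according to which vertices receive equal indices. Suppose that $m$ pairs are identified, besides the glued roots. Labels of coinciding edges are replaced by their symmetric difference, and edges with empty labels disappear. Let $U$ be the set of non-root vertices left isolated. Summing them out leaves a graph matrix with coefficient

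$$N^{(|U|-m)/2}\big(\bar\alpha^{\#\{\text{pattern vertices of }U\}}+o(1)\big).$$

Every neighbour of a vertex of $U$ must be shared by the two graphs. The term $m=0$ is the series or parallel composition.

In (b), only identified vertices can be isolated, so $|U|\le m$ for any graph $\Gamma$. A chain remains connected when its roots are removed. Equality with $m>0$ therefore identifies all of $H$ with one of its copies. Counting the isomorphisms gives $k\|H\|^2$.

In (a), let the roots of $B$ be $r,s$ and those of $\Gamma$ be $s,t$. The set $U$ consists of identified vertices and possibly $s$. If $m>0$, not all identified vertices belong to $U$. Otherwise they would form a subset of the connected graph $B-s$ that is closed under adjacency and omits $r$. Thus $|U|\le m$ for any graph $\Gamma$, which proves that $\approx$ is preserved.

Equality with $m>0$ requires that $s\in U$ and that exactly one identified vertex $o$ lies outside $U$. In $B$, either $o=r$ or $o$ separates the roots. Hence $o=r$, and $U$ consists of all the other vertices of $B$. In the word $\Gamma$, the vertex $o$ is $t$ or a junction between letters, and $U$ is the part preceding it. That initial subword is isomorphic to $B^\top$, so it is the first letter. Counting isomorphisms gives $\|B^\top\|^2$, as required. ∎

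For a polynomial $\mathcal O$ in the $L_B$, let $\mathcal O_N$ be the same polynomial in the matrices $M_B/\sqrt N$. Lemma 1(a) gives

$$\mathcal O_NM_F\approx M_{\mathcal OF},\qquad\|\sqrt N\,\mathcal O_N\|\to\|\mathcal O\mathbf 1\|\le\|\mathcal O\|.\tag{10}$$

Lemma 1(b) is the recursion for Hermite polynomials. Multiplication by an edge between the roots is exact, and graphs with an edge have centered entries. For root colours $\mathrm{np}$ or $\mathrm{nn}$, the entries of chains therefore converge in all moments to independent Gaussians, independent of the signs on the root edge. The entries of letters converge to products of these signs and Hermite polynomials.

Such products form an orthogonal basis. We can thus identify $\mathcal C\oplus\mathcal S$ with **all centered square-integrable functions of the root signs and these Gaussians**. Under this identification, $\mathcal S$ is the space of linear functions of the Gaussians.

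Write $M_N\to F$ if $\limsup_N\|M_N-M_{F'}\|\to0$ as finite combinations $F'$ tend to $F$. Write $M_N\to_1F$ if the same holds for the expected mean absolute entry, denoted $\|\cdot\|_1$.

**Lemma 2.** *Suppose $M_N^{(l)}\to_1F_l$ for finitely many $l$, with all $F_l$ in $\mathcal C\oplus\mathcal S$ and root colours $\mathrm{np}$ or $\mathrm{nn}$. Let $\varphi$ be bounded and almost surely continuous at $(F_l)$. Then, applying $\varphi$ entrywise,*

$$\|\varphi(M_N)-M_{F'}\|\to\|\varphi(F)-F'\|_{L^2}$$

*for every finite $F'$. In particular, $\varphi(M_N)\to\varphi(F)$ if $\mathbb E\varphi(F)=0$. The same holds for continuous $\varphi$ of linear growth if $M_N^{(l)}\to F_l$.*

*Proof.* At a uniformly chosen position, the entries of $(M_N^{(l)},M_{F'})$ converge jointly in law to $(F_l,F')$. This holds for finite combinations by the moment convergence above, and in general by approximation. Finite combinations have bounded fourth moments, which gives the required uniform integrability. ∎

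### 2.3. The limiting synaptic operator

For now, take any $Y\in\mathcal C_{\rm np}$ and $\Xi\in\mathcal C_{\rm nn}$ with

$$Y\perp X,\qquad\|Y\|=\sigma,\qquad\Xi\perp\Xi^\top,\qquad\|\Xi\|^2=(1-c)q/\bar\chi^2.$$

Put $L=L_X$, and let $\Pi$ remove the empty word. Define

$$\begin{aligned}
\hat W&=\big[(\gamma L+L_Y)L^*+L_\Xi\big](1+\beta LL^*)^{-1}-d,\\
W_0&=\big[(\gamma L+L_Y)\Pi L^*+L_\Xi\big]R-d,\qquad R=(1+\beta L\Pi L^*)^{-1}.
\end{aligned}\tag{11}$$

The inverses exist. Indeed $\|L\|\le1+\sqrt{\bar\alpha}$, and

$$1+\beta(1+\sqrt{\bar\alpha})^2=\frac{(1+e\sqrt{\bar\alpha})^2}{\bar\chi(1-e)}>0.$$

On $\mathcal F_{\rm nn}$ we have $\hat W=W_0$. On $\mathcal F_{\rm np}$ we have $L^*=\Pi L^*+\mathbf 1\langle X,\cdot\rangle$. Multiplying out the inverses in (11) and subtracting gives

$$\hat W=W_0+\hat A\,\langle X,R\,\cdot\rangle,\qquad\hat A=\gamma X+Y-\beta(\hat W+d)X.\tag{12}$$

**Lemma 3.** *Let $S=(S_{-1},\dots,S_t)$ have components in $\mathcal F_{\rm np}$, and let $\mathsf G$ be strictly lower triangular. Put*

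$$u=RS,\qquad v=\Pi L^*u,\qquad\eta=\gamma\mathsf P\tau_Xv+\tau_Yv+\tau_\Xi u.$$

*If the components of $S-\mathsf G\eta$ lie in $\mathcal C_{\rm np}$, then*

$$u=\mathsf P(S-\beta\tau_Xv),\qquad v=\mathsf V\tau_{X^\top}u,\qquad W_0S=\eta+\mathsf\Gamma S.\tag{13}$$

*The Gram matrices $\mathsf C,\mathsf U,\mathsf\Sigma$ of $S,u,v$, and that of $\eta$, satisfy (8). The same statements hold for the single vector $S=\mathbf 1\in\mathcal F_{\rm nn}$, with $\mathsf G=0$.*

*Proof.* The first two equations of (13) have a solution $(\tilde u,\tilde v)$, obtained row by row. This is because their diagonal part involves $e\,\tau_X\tau_{X^\top}$, whose norm is $|e|\sqrt{\bar\alpha}<1$.

Assume inductively that this solution equals $(u,v)$ at times before $t$. The hypothesis on $S$ gives $\Pi\tau_X^*S=\gamma\mathsf{GP}\tilde v$. By (6),

$$\Pi\tau_X^*\tilde u=\mathsf P(\gamma\mathsf{GP}-\beta)\tilde v=(1-\mathsf V^{-1})\tilde v.$$

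Adding $\tau_{X^\top}\tilde u=\mathsf V^{-1}\tilde v$ yields $\Pi L^*\tilde u=\tilde v$. Moreover, $L\tilde v=\tau_X\tilde v+\bar\alpha\mathsf V\tilde u$, so (6) gives $\tilde u+\beta L\tilde v=S$. Thus $(\tilde u,\tilde v)=(u,v)$.

The orthogonality assumptions give $\tau_{Y^\top}^*v=\tau_{\Xi^\top}^*u=0$. Also, $Lv=\mathsf P\tau_Xv+\bar\alpha\mathsf{VP}S$. Substitution in (11) proves the last equation of (13).

Finally, $\tau_X,\tau_Y,\tau_\Xi$ have orthogonal ranges, and the matrix of inner products between $S$ and $\tau_Xv$ is $\gamma\mathsf{GP\Sigma}$. Taking inner products in (13) gives (8). ∎

We now choose $Y$ and $\Xi$. Let $\hat c$ be the connection variable on the root edge. For $Z\in\mathcal S_{\rm np}$ and $\Theta\in\mathcal S_{\rm nn}$, with $\|Z\|^2=q$ and $\|\Theta\|^2=cq$, put

$$Y=\frac{\xi\lambda(\xi Z)-\langle\lambda\rangle\xi-(1-e)Z}{\bar\chi(1-e)},\qquad\Xi=\frac{(\hat c/c-1)\Theta}{\bar\chi}.\tag{14}$$

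Both are centered and orthogonal to the linear Gaussian functions, so they lie in $\mathcal C$. They have the required norms, and $Y\perp X$. Also $\Xi\perp\Xi^\top$, because the two use the signs of opposite ordered pairs.

**Lemma 4.** *There are $Z,\Theta$ such that $Z=W_0X$ and $\Theta=W_0\mathbf 1-\bar\chi\Xi$.*

*Proof.* Apply Lemma 3 to $X$ and to $\mathbf 1$. In both cases $u,v$ do not depend on $Y,\Xi$. With $k=(1-\bar\alpha e^2)^{-1}$,

$$\|u\|^2=k\bar\chi^2,\qquad\|v\|^2=k\bar\alpha\bar\chi^2(1-e)^2.$$

The proposed images are

$$Z'=(\gamma\bar\chi\tau_X+\tau_Y)v+\tau_\Xi u,\qquad\Theta'=(\gamma\bar\chi\tau_X+\tau_Y)v+\tau_\Xi(u-\bar\chi\mathbf 1),$$

each with its own $u,v$. They consist of chains. Equation (5) gives $\|Z'\|^2=q$ and $\|\Theta'\|^2=cq$.

Compare two pairs with $\|\Delta Z\|^2\le x$ and $\|\Delta\Theta\|^2\le cx$. For jointly Gaussian arguments of equal variance, the Hermite expansion and $1-a^n\le n(1-a)$, $|a|\le1$, give

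$$\bar\chi^2(1-e)^2\|\Delta Y\|^2\le x\,\mathrm{Var}\,\lambda'.$$

Also $\bar\chi^2\|\Delta\Xi\|^2\le(1-c)x$. Put $\omega=k(\bar\alpha\,\mathrm{Var}\,\lambda'+1-c)$, which is less than one by (4). Then

$$\|\Delta Z'\|^2\le\omega x,\qquad\|\Delta\Theta'\|^2\le(\omega-1+c)x\le c\,\omega x.$$

The map is therefore a contraction of a complete metric space. ∎

Fix this choice. By (13), $\langle X,RX\rangle=\bar\chi$, so $\hat WX=Z+\bar\chi\hat A$. Solving (12) with (14) gives

$$\bar\chi\hat A=\xi\lambda(\xi Z)-Z,\qquad\psi(X,\hat WX)=\frac{\bar\chi}{\chi}\hat A.\tag{15}$$

Likewise $\hat W\mathbf 1=(\hat c/c)\Theta$. Since $\bar\chi-1+c=c\chi$, this implies

$$\frac{\bar\chi\,\hat c}{\chi c}\,(\hat W\mathbf 1-\Xi)=\hat W\mathbf 1.\tag{16}$$

Choose finite combinations $Y^k\to Y$ and $\Xi^k\to\Xi$. Approximating the inverse in (11) by polynomials gives polynomial operators converging to $\hat W$ in norm. Let $W^k$ be their matrices.

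**Proposition 5.** $\displaystyle\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E|W-W^k|^2=0.$

*Proof.* Write $\simeq$ for equality in $\|\cdot\|$ in this iterated limit, and put

$$A^k=\gamma X+M_{Y^k}-\beta(W^k+d)X.$$

Equations (10) and (11) give

$$A^kX^\top/\sqrt N\simeq\sqrt N(W^k+d)-M_{\Xi^k}.$$

Define $\tilde W_{ij}=\bar\chi c_{ij}(A^kX^\top)_{ij}/(\chi C)$. Since $c_{ii}=0$, Lemma 2 and (16) give $\sqrt N\,\tilde W\simeq\sqrt N\,W^k$. Hence $\tilde WX\simeq W^kX$. By Lemma 2 and (15),

$$E:=(\bar\chi/\chi)A^k-\psi(X,\tilde WX)\simeq0.$$

The gradient of $\mathcal L_i$ at row $i$ of $\tilde W$ is $X_iE_i/C$. Strong convexity bounds $N^{-1}\mathbb E|W-\tilde W|^2$ by $K\|E\|^2+o(1)$. ∎

### 2.4. A bound on the amplification of errors

**Proposition 6.** $\displaystyle\mathbb E\Big(\max_{|v|=1}\sum_i|w_i\cdot v|\Big)^2\le KN.$

We need two lemmas. For a function on a discrete cube, put $D_kF(x)=F(x)-F(x^k)$, where $x^k$ has its $k$th sign reversed.

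**Lemma 7.** *Let $F_u\ge0$, $u\in\mathcal U$, be finitely many functions of a uniform sign vector. Put $\Phi=\max_uF_u$ and $\mathcal V=\mathbb E\max_u\sum_k(D_kF_u)_+^2$. Then*

$$\mathbb E\Phi^2\le2\max_u(\mathbb EF_u)^2+(1+2\ln|\mathcal U|)\,\mathcal V.$$

*Proof.* Choose a maximizer at every point. Let $\pi_u$ be the probability of choosing $u$, and $\rho_u$ the conditional density given this choice. Evolve each density by $\dot\rho=-\sum_kD_k\rho$. The identity $\sum_u\pi_u\rho_u=1$ is preserved. Put

$$f=\sum_u\pi_u\mathbb E\rho_uF_u,\qquad H=\sum_u\pi_u\mathbb E\rho_u\ln\rho_u,\qquad\mathcal E=\sum_{u,k}\pi_u\mathbb E(D_k\sqrt{\rho_u})_+^2.$$

Since $D_k\rho\le2\sqrt\rho\,(D_k\sqrt\rho)_+$, Cauchy–Schwarz gives

$$-\dot f=\sum_{u,k}\pi_u\mathbb E(D_k\rho_u)(D_kF_u)_+\le2\sqrt{\mathcal{VE}}.$$

The inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $-\dot H\ge4\mathcal E$. The logarithmic Sobolev inequality on the cube [24] gives $H\le\mathcal E$. Hence $-\dot f\le-\sqrt{\mathcal V}\,\dot H/(2\sqrt H)$.

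Integrating, and using $H(0)\le\ln|\mathcal U|$, yields

$$\mathbb E\Phi\le\max_u\mathbb EF_u+\sqrt{\mathcal V\ln|\mathcal U|}.$$

Finally, the Efron–Stein inequality [24] gives $\mathrm{Var}\,\Phi\le\frac12\sum_k\mathbb E(D_k\Phi)_+^2\le\mathcal V$. ∎

Write $a\prec b$ if $\mathbb E[1_{\mathcal G}|a|^n]\le K_nb^n$ for every $n$. For a fixed neuron $i$, let $\Lambda_\mu=\xi_i^\mu w_i\cdot\xi^\mu$ and $k_{ij}=1+\sqrt N|w_{ij}|$. The symbol $\Delta$ denotes the change caused by reversing one bit of pattern $\nu$. We only consider reversals that stay in $\mathcal G$, since the others occur on an exponentially unlikely event. In the next lemma, $|\cdot|_4$ is the $\ell^4$ norm over $\mu\ne\nu$.

**Lemma 8.** *We have $k_{ij}\prec1$. Reversing $\xi_i^\nu$ gives*

$$|\Delta w_i|\le KN^{-1/2},\qquad|\Delta\Lambda|_4\prec N^{-1/4}.$$

*Reversing $\xi_j^\nu$, for an input $j$, gives*

$$|\Delta w_i|\le Kk_{ij}/N,\qquad|\Delta\Lambda_\nu|\le Kk_{ij}/\sqrt N,\qquad|\Delta\Lambda|_4\prec N^{-3/4}.$$

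*Proof.* Condition on the connections and restrict vectors to the inputs of $i$. The vectors $x_\mu=\xi_i^\mu\xi^\mu$ are independent and uniform. We use Khintchine's moment bound for sums of independent signs. When doing so, we replace $\mathcal G$ by the corresponding event for the remaining variables.

Minimize (1) with the extra constraint $w_j=0$. The remaining gradient component is $C^{-1}\sum_\mu\ell'(\cdot)x_{\mu j}$, with bounded coefficients independent of the $x_{\mu j}$. Strong convexity gives $w_{ij}\prec N^{-1/2}$.

The bounds on $\Delta w_i$ follow by evaluating the new gradient at the old minimizer. Its norm is at most $KN^{-1/2}$ in the first case and $Kk_{ij}/N$ in the second. The bound on $\Delta\Lambda_\nu$ follows at once.

Now delete pattern $\nu$. Let $\mathcal L^\circ$ be the resulting objective, $w^\circ$ its minimizer, $H$ its Hessian there, and $B$ the matrix with rows $x_\mu$, $\mu\ne\nu$. Put $x=x_\nu$ and $U=BH^{-1}x/C$. Independence gives $|U|_4\prec N^{-1/4}$.

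The full minimizer solves $\nabla\mathcal L^\circ(w)=ax/C$, with $a=-\ell'(\Lambda_\nu)$ bounded. The trial point $w^\circ+aH^{-1}x/C$ solves this equation up to an error of norm $KN^{-1/2}|U|_4^2$. Strong convexity therefore gives

$$|B(w-w^\circ)|_4\le K(|U|_4+|U|_4^2)\prec N^{-1/4}.\tag{17}$$

This applies both before and after either reversal, and proves the first $\ell^4$ bound.

The full Hessian is $H+B^\top EB/C+\ell''(\Lambda_\nu)xx^\top/C$, where $E$ is diagonal and $|E|_4\prec N^{-1/4}$. Let $s$ be its inverse applied to the basis vector $\mathbf e_j$. Then

$$\big(1+\ell''(\Lambda_\nu)\,x^\top H^{-1}x/C\big)\,x\cdot s=x\cdot H^{-1}\mathbf e_j-U^\top EBs.$$

The factor on the left is bounded below, because $H+\ell''(\Lambda_\nu)xx^\top/C\succeq1/K$ and $H\preceq K$. The first term on the right is $\prec1$. The second is at most $|U|_4|E|_4|Bs|\prec1$. Thus $x\cdot s\prec1$. Applying this to each pattern of the system without $\nu$ gives

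$$|BH^{-1}\mathbf e_j|_4\prec N^{1/4}.$$

For reversal of an input bit, subtract the two stationarity equations. With primes denoting new values,

$$(H+B^\top\bar EB/C)\,\Delta w=f:=(\Delta a\,x\pm2a'\mathbf e_j)/C,$$

where $\bar E$ is diagonal and $|\bar E|_4\prec N^{-1/4}$ by (17). The matrix on the left is an average of Hessians, so it has bounded inverse. The resolvent identity gives

$$|B\Delta w|_4\le(1+K|\bar E|_4)\,|BH^{-1}f|_4\prec N^{-3/4},$$

since $\Delta a\prec N^{-1/2}$. ∎

*Proof of Proposition 6.* Fix a set $I$ of $n\le\delta N$ neurons, with $\delta$ to be chosen. Put $b_i=(A_i/\sqrt N,w_i)$, so that $|b_i|\le K$. For $u\in\{\pm1\}^I$, let

$$F_u=\Big|\sum_{i\in I}u_ib_i\Big|,\qquad\Phi=\max_uF_u=\max_{|v|=1}\sum_{i\in I}|v\cdot b_i|.$$

Reversing all pattern bits at neuron $i$ negates $b_i$. It changes any other $b_{i'}$ only in the coordinate $w_{i'i}$, where $b_i$ vanishes. Thus $\mathbb E\,b_i\cdot b_{i'}=0$ and $(\mathbb EF_u)^2\le Kn$, for every choice of connections.

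For any linear map $\mathcal T$ and a standard Gaussian vector $\zeta$,

$$\sum_{i\in I}|\mathcal Tb_i|=\sqrt{\pi/2}\ \mathbb E_\zeta\sum_{i\in I}|\zeta\cdot\mathcal Tb_i|\le\sqrt{\pi/2}\ \Phi\,|\mathcal T|.\tag{18}$$

By duality, for vectors $y_i$ of bounded norm,

$$\Big|\sum_{i\in I}b_i\otimes y_i\Big|\le K\Phi.\tag{19}$$

This is the elementary case of Grothendieck's inequality.

Let $v=(v',v'')$ be a unit vector with $F_u=v\cdot\sum u_ib_i$. When $\xi_j^\nu$ is reversed, the decrease of $F_u$ is at most $|\sum_iu_i\,v\cdot\Delta b_i|$. The vector $v$ does not depend on $(j,\nu)$.

Put $D_i=-\mathrm{diag}\,\ell''(\Lambda)$ and $Q_i=(1-D_iX_i^\top X_i/C)^{-1}$. The Woodbury identity expresses $Q_i$ through the inverse Hessian, so $\|Q_i\|_{\rm op}\le K$. Define the vectors

$$f_i=Q_i^\top\big(v'+\sqrt N X_i^\top v''/C\big),\qquad y_i=D_if_i,\qquad z_{ij}=\frac{Nc_{ij}}C\Big[\frac{(Xy_i)_j}{\sqrt N}+v''_j\Big].$$

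They have bounded norms.

Suppose $j$ is an input of $i$, and let $s=-2\xi_j^\nu$ be the change of the bit. Subtract the two versions of (9) and expand $\psi$. With $A',w'$ the new values,

$$\begin{aligned}
\Delta A_i&=Q_i\big[sD_i(w'_{ij}\mathbf e_\nu+A'_{i\nu}X^\top\mathbf e_j/C)+\mathrm{rem}\big],\\
\Delta w_i&=(X_i\Delta A_i+sA'_{i\nu}\mathbf e_j)/C,
\end{aligned}$$

where $|\mathrm{rem}_\mu|\le K(\Delta\Lambda_\mu)^2$. Lemma 8 gives

$$v\cdot\Delta b_i=\frac{s\,w_{ij}y_{i\nu}}{\sqrt N}+\frac{s\,A_{i\nu}z_{ij}}N+O\Big(\frac{k_{ij}^2|f_{i\nu}|}{N^{3/2}}+\frac{k_{ij}|z_{ij}|}{N^{3/2}}+\frac{r_{ij\nu}}{\sqrt N}\Big).\tag{20}$$

Here $r_{ij\nu}=|\Delta\Lambda|_4^2\prec N^{-3/2}$ does not depend on $u$. If $j\ne i$ is not an input, nothing changes, and the two main terms vanish.

We sum each of the five terms over $i\in I$ with the signs $u_i$, square, and sum over $(j,\nu)$. The following bounds are uniform in $u$.

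- The first two terms contribute at most $K\Phi^2/N$, by (19).
- The third contributes at most $KnN^{-3}\sum_{i,j}k_{ij}^4$, by Cauchy–Schwarz. Its expectation is bounded.
- For the fourth, $\sum_j(\sum_i|z_{ij}|)^2\le Kn^2$. Equation (18) with diagonal $\mathcal T$, and duality, give $\sum_j(\sum_i|w_{ij}z_{ij}|)^2\le K\Phi^2$. The contribution is at most $K(1+\Phi^2/N)$.
- The fifth contributes at most $KN^{-1}(Np)n^2N^{-3}\le K$ in expectation.

There remains the term $i=j\in I$. Here $X_i$ is unchanged, and $\Delta A_i=Q_i\,\mathrm{rem}$. The $\nu$th component of the remainder is bounded. The rest has norm at most $K|\Delta\Lambda|_4^2\prec N^{-1/2}$. Hence

$$|v\cdot\Delta b_i|\le KN^{-1/2}\big(|f_{i\nu}|+|\Delta\Lambda|_4^2\big),$$

and the sum of squares over $(i,\nu)$ is bounded by a quantity that is independent of $u$ and has bounded expectation.

Apply Lemma 7 for fixed connections and then average over them. We obtain

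$$\mathbb E\Phi^2\le Kn+K(1+2n)\big(1+\mathbb E\Phi^2/N\big),$$

with $K$ independent of $\delta$. For a sufficiently small fixed $\delta$, this gives $\mathbb E\Phi^2\le KN$. Covering the neurons by a bounded number of sets $I$ proves the proposition. ∎

### 2.5. Proof of the theorem

We first show that

$$M_N\to F\in\mathcal F_{\rm np}\quad\Longrightarrow\quad WM_N\to_1\hat WF.\tag{21}$$

Apply Proposition 6 to each column of an arbitrary $N\times p$ random matrix $M$. By Cauchy–Schwarz,

$$\|WM\|_1\le K\|M\|.\tag{22}$$

It therefore suffices to take $F$ finite and to prove (21) for one sequence converging to it.

By induction on word length, $F=\mathcal O\mathbf 1$ for a polynomial operator $\mathcal O$. Equation (10) gives

$$\limsup_N\ p^{-1}\,\mathbb E\,\mathrm{tr}(\mathcal O_N^\top\mathcal O_N)^{2n}\le\|\mathcal O\|^{4n}$$

for every $n$. Write $\mathcal O_N=O'+O''$, where $O''$ contains the singular values above $2\|\mathcal O\|+1$. Letting $n$ grow shows that $N^{-1}\mathbb E\,\mathrm{tr}(O''^\top O'')^2\to0$. In particular, $\sqrt NO'\to F$.

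For fixed $k$, the normalized fourth spectral moment of $W^k$ is bounded, by (10). Hölder's inequality for singular values gives $\|W^k\sqrt NO''\|\to0$. Since $O'$ has bounded operator norm,

$$\|(W-W^k)\sqrt NO'\|^2\le KN^{-1}\mathbb E|W-W^k|^2.$$

Proposition 5 and (10) now give $W\sqrt NO'\to\hat WF$. This proves (21).

In $\mathcal F_{\rm np}$, define

$$S_{-1}=X,\qquad S_0=\xi r,\qquad h_t=\hat WS_t,\qquad S_{t+1}=g(h_t+T\zeta_t)\quad(t\ge0).$$

We claim inductively that these variables are centered and satisfy (7) and (8). Suppose $S_t$ is a centered function of the root signs and of $(\eta_s)_{s<t}$. Its projection on $\mathcal S_{\rm np}$ is then its regression on those Gaussians, so Lemma 3 applies.

The resulting $\eta_t$ lies in $\mathcal S_{\rm np}$. It is therefore jointly Gaussian with the earlier ones and independent of the root signs. We have $\eta_{-1}=Z$, and (13) gives $\langle X,RS_t\rangle=(\mathsf Pm)_t$. Equations (12), (13) and (15) now give (7). The process is odd under reversal of $(\xi,\zeta,\eta)$, so $S_{t+1}$ is centered.

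By (A3), $\mathsf C$ is positive definite up to time zero. If this holds up to time $t$, then $\mathsf U$ and $\mathsf\Sigma$ are positive definite, because $R$ and $\mathsf V$ are invertible. By (5) and (8), so is the covariance of $\eta$. Thus, for $t\ge0$, $h_t+T\zeta_t$ has a non-degenerate Gaussian law conditionally on the past. By (A2), $S_{t+1}$ is not a function of the past, and positive definiteness continues. This makes the regressions unique. It also shows that $g$ is almost surely continuous at its argument.

Finally, run the finite network from a cue for each of the $p$ patterns, and collect the states in an $N\times p$ matrix. Alternate (21) and Lemma 2. At every fixed time the state matrix converges to $S_t$, and the field matrix converges to $h_t$ in the sense $\to_1$.

By Lemma 2, the matrix with entries $\varphi(\cdots)-\mathbb E\varphi$ converges to an element of $\mathcal F_{\rm np}$. For any word in this space, the average $N^{-1}\sum_iM_\Gamma(i,1)$ has mean zero and variance $O(1/N)$, by orthogonality. The columns are exchangeable, so approximation by finite combinations proves convergence for the first column. ∎

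## 3. Results and discussion

At time $-1$, Eq. (7) gives $\xi h_{-1}=\lambda(\xi z)$. The distribution $\rho$ of the stabilities is therefore the law of $\lambda(z)$, whatever the value of $c$. Since $\lambda$ is increasing, $\rho$ and $q$ determine it. At given load, connectivity, response and noise, they determine the dynamics at all finite times.

### 3.1. Extremely diluted limit

Let $a_t=\mathbb E S_t^2$ be the activity, and let $\mathrm Dy$ be the standard Gaussian measure. Consider the map

$$\begin{aligned}
m'&=\int\rho(\mathrm d\Lambda)\int\mathrm Dy\ g\big(m\Lambda+y\sqrt{q(a-m^2)+T^2}\big),\\
a'&=\int\rho(\mathrm d\Lambda)\int\mathrm Dy\ g^2\big(m\Lambda+y\sqrt{q(a-m^2)+T^2}\big).
\end{aligned}\tag{23}$$

For $q=1$ this is the one-step map of [5].

**Corollary 9.** *Under (A1)–(A3), the first step of the limiting dynamics is given by (23) for every $c$. For each fixed $t$, as $c\to0$ after $N\to\infty$, the pair $(m_t,a_t)$ tends to the $t$th iterate of (23).*

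*Proof.* Up to time zero, $\mathsf G=0$. At $c=0$, we have $\mathsf P=1$ and $\mathsf\Sigma=0$ at all times. In both cases, (7) and (8) reduce to

$$\mathbb E\eta\eta^\top=q\mathsf C,\qquad h_t=m_t\xi\lambda(\xi z)+(\eta_t-m_tz).$$

The last term is independent of $(\xi,z)$ and has variance $q(a_t-m_t^2)$. This gives (23). The argument for positive definiteness also applies at $c=0$. Induction on time then shows that the regressions and the law of the process are continuous there. ∎

### 3.2. Finite connectivity

Expanding (6) to first order gives

$$\mathsf\Gamma=\vartheta\,\mathsf G+O(\mathsf G^2),\qquad\vartheta=\frac{\alpha c\,\langle\lambda\rangle^2}{1-\alpha c\,e^2}.\tag{24}$$

Up to time one, $\mathsf G^2=0$. The field that produces the second step therefore contains the term $\vartheta\,\mathsf G_{10}S_0$, through which a neuron feels its own initial state. For a non-increasing cost and a non-decreasing response, its coefficient is strictly positive at every $c>0$. Indeed, $\langle\lambda\rangle=-\chi\langle\ell'(\lambda)\rangle>0$, and $S_1$ is positively correlated with the part of $\eta_0$ independent of $z$.

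The coefficient $\vartheta$ measures the symmetry of the couplings.

**Corollary 10.** *Under (A1), $N^{-1}\mathbb E\,\mathrm{tr}\,WW^\top\to q$ and $N^{-1}\mathbb E\,\mathrm{tr}\,W^2\to\vartheta$.*

*Proof.* By Proposition 5, the limits are $\|\hat W\mathbf 1\|^2=q$ and $\langle(\hat W\mathbf 1)^\top,\hat W\mathbf 1\rangle$. In

$$\hat W\mathbf 1=\gamma\bar\chi\,\tau_Xv+\tau_Yv+\tau_\Xi u,$$

the vectors $u,v$ contain only the letters $X,X^\top$. The first term equals its transpose. The transposes of the other terms end in $Y^\top$ or $\Xi^\top$, and are orthogonal to all three terms. The second limit is thus $\gamma^2\bar\chi^2\|v\|^2=\vartheta$. ∎

The two parameters singled out in [9] are therefore linked in a trained network: the stabilities and the norm determine the symmetry. The symmetry in turn gives the first term of the memory kernel, and Eq. (6) gives the higher terms.

As a check, take $\ell(\Lambda)=-\Lambda$, which gives the Hebb rule. Then $q=\alpha$, $e=\beta=\sigma=0$ and $\mathsf V=(1-\mathsf G)^{-1}$. We obtain

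$$\mathsf\Gamma=\alpha c\,(\mathsf V-1),\qquad\mathbb E\eta\eta^\top=\alpha c\,\mathsf{VCV}^\top+\alpha(1-c)\mathsf C.$$

At $c=1$ these are the known Hopfield equations [12].

## 4. Summary and concluding remarks

We have proved an exact description of retrieval, for any fixed number of steps, in networks trained with costs satisfying (A1). It applies to the minimizing couplings themselves, from small fixed connection fractions to full connectivity. According to (11), these couplings act as a regularized pseudo-inverse matrix with two sources of noise. One comes from the nonlinearity of learning, and the other from the missing connections.

The extremely diluted theory is recovered as $c\to0$. At finite connectivity the field has memory, and Eqs. (6)–(8) replace the map (23) as the quantity to be optimized in a theory of adaptation. We have not carried out that optimization.

Three restrictions remain. Time is fixed before $N\to\infty$, so the theorem does not decide behaviour at times growing with $N$. Hard margins, and hence the maximally stable network, lie outside the smoothness assumption used in Proposition 6. For non-convex costs, (A1) covers only part of the region where the de Almeida–Thouless condition holds.
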